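# Federated Learning with Fluctuating Communication Delay: The Price of Keeping the Last Model

Claude

*Autonomous unpublished manuscript*

**Abstract**—Federated delayed averaging (`FedDelAvg`) blends each local model with a delayed global model. Its convergence guarantee assumes a constant delay and applies to the best global model of the run. We show that either restriction can be removed, but not both together. For smooth convex losses and a fixed learning rate, the worst-case excess loss of the last model over the best one is of order $\min\{S+1,\log K\}$, where $K$ is the number of rounds and $S$ is the number of changes of the delay. The lower bound uses two devices that start at the optimum, and fluctuations of a single step suffice. Under constant delay, the upper bound is independent of the horizon. In particular, the last iterate of deterministic federated averaging avoids the logarithmic factor found in existing last-iterate analyses.

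## I. Introduction

In federated learning (FL), edge devices train on their own data and a server periodically averages their models, as in `FedAvg` [2]. In an edge network, the average takes time to come back. Lin, Brinton and Michelusi [1] address this with `FedDelAvg`, in which each device blends the delayed average with its current model. They bound its optimality gap for smooth convex losses.

Their analysis has two restrictions. The delay is the same in every round, and, following [3], the output is the best global model of the run. Identifying that model takes extra work, because devices report the losses of their own models rather than the loss of the average. It is simpler to keep the last model. This paper determines what doing so can cost.

*1) Related work:* Two lines of work are relevant.

**Delay and local updates.** `FedDelAvg` has been extended to stochastic gradients [4] and hierarchical networks [5]. Recent analyses cover delay-corrected merging [6] and stale gradients with diminishing learning rates [7]. Without delay, Woodworth, Patel and Srebro [8] give a bound for `FedAvg` whose noiseless form, in the notation below, is $O(B^2/(\eta\tau K)+\beta\eta^2\tau^2\delta^2)$. It concerns an average of the iterates. Rates under second-order heterogeneity appear in [9].

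**Last-iterate bounds.** Shamir and Zhang [10] bound the last iterate of stochastic gradient descent at the cost of a logarithmic factor. For nonsmooth losses such factors can be necessary [11]–[13]. The closest results for smooth losses concern incremental and shuffling methods [14], [15], and their general convex bounds also contain a logarithm of the horizon. To our knowledge, no earlier result either removes this factor for local-update methods on general smooth convex losses or shows that it occurs.

*2) Outline of contributions:* We allow the delay in `FedDelAvg` to vary (Section II). We then give lower and upper bounds on the last model that match in their dependence on $K$ and $S$ (Section III). The upper bound rests on a new regularity property of the map that performs one round. The lower bound comes from an example in which each change of the delay adds a fixed amount to the loss (Section IV).

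## II. `FedDelAvg` with Fluctuating Delay

### A. Edge Network Model

There are $N$ devices, which upload their models every $\tau$ steps. The average uploaded in round $k$ reaches all devices $\Delta_k$ steps later, where $\Delta_k\in\{0,\dots,\bar\Delta\}$ and $\bar\Delta\le\tau$. The sequence $\Delta_0,\dots,\Delta_{K-1}$ changes value at most $S$ times. The model of [1] is the case $S=0$.

### B. Machine Learning Model

The global loss is $F=\sum_i\rho_iF_i$ on $\mathbb R^d$, with $\rho_i>0$ and $\sum_i\rho_i=1$.

**Assumption 1.** Each $F_i$ is convex and $\beta$-smooth.

**Assumption 2.** $\|\nabla F_i(w)-\nabla F(w)\|\le\delta_i$ for all $w$.

We put $\delta=(\sum_i\rho_i\delta_i^2)^{1/2}>0$. Reference [1] uses the weighted mean of the $\delta_i$ and also assumes Lipschitz losses. In our example the two means coincide and the losses are Lipschitz. The learning rate satisfies $0<\eta\le1/\beta$ throughout.

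### C. `FedDelAvg` Algorithm

A state is a tuple $W=(w_1,\dots,w_N)$, with inner product $\langle W,W'\rangle=\sum_i\rho_i\langle w_i,w_i'\rangle$. Let $P$ be the orthogonal projection that replaces every $w_i$ by $\bar w=\sum_i\rho_iw_i$, and let $P^\perp=I-P$. The function $\mathcal F(W)=\sum_i\rho_iF_i(w_i)$ is convex and $\beta$-smooth, and $G=I-\eta\nabla\mathcal F$ performs one local step on every device.

With synchronization weight $\alpha\in(0,1]$ and a common initial model, the uploaded states obey

$$W_{k+1}=\mathcal T_{\Delta_k}W_k,\qquad \mathcal T_\Delta=G^{\tau-\Delta}\circ\big(\alpha P+(1-\alpha)G^\Delta\big).\tag{1}$$

We write $\bar w_k$ for the mean of $W_k$ and $f_k=F(\bar w_k)$. `FedAvg` is the case $\alpha=1$, $\bar\Delta=0$.

To unroll one round, set $\omega_t=1-\alpha$ for $0\le t<\Delta$ and $\omega_t=1$ for $\Delta\le t<\tau$. The gradients $g_t=\nabla\mathcal F(Y_t)$ are evaluated at

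$$Y_t=\begin{cases}W-\eta\sum_{l<t}g_l,&t<\Delta,\\ W-\alpha P^\perp W-\eta\sum_{l<t}\omega_lg_l,&t\ge\Delta,\end{cases}\tag{2}$$

and the displacement is

$$A(W):=W-\mathcal T_\Delta W=\alpha P^\perp W+\eta\sum_t\omega_tg_t.\tag{3}$$

Let $p(\Delta)=\sum_t\omega_t=\tau-\alpha\Delta$. We assume $p_0:=p(\bar\Delta)>0$, which excludes only the case $\alpha=1$, $\bar\Delta=\tau$.

## III. Convergence Analysis of the Last Model

**Definition 1.** The *mean age* under delay $\Delta$ is

$$m(\Delta)=\frac1{2\alpha}\Big(p(\Delta)+\frac{(1-\alpha)\tau^2}{p(\Delta)}\Big)-\frac12 .$$

It measures how many steps of local drift a model carries, on average, when its gradient is evaluated (Appendix F). A direct calculation gives

$$m(0)-m(\Delta)=\frac{\alpha\Delta(\tau-\Delta)}{2p(\Delta)}\in\Big[0,\frac{\alpha\tau}2\Big].\tag{4}$$

### A. Optimality Gap of the Last Model

Our main result is the following lower bound.

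**Theorem 1.** *Let $\Delta_+,\Delta_-\le\bar\Delta$ be delays with $J:=m(\Delta_+)-m(\Delta_-)>0$. For every $S\ge0$ and $K\ge K_0$, there exist*

- *two equally weighted $\delta$-Lipschitz losses in dimension $O(\log K)$ that satisfy Assumptions 1 and 2 with $\delta_1=\delta_2=\delta$, and*
- *a sequence of delays in $\{\Delta_+,\Delta_-\}$ with at most $S$ changes,*

*such that `FedDelAvg`, started at a minimizer of $F$, satisfies*

$$f_K-\min F\ \ge\ c\,\eta\delta^2J^2\min\Big\{\eta\beta,\frac{\alpha J}{\tau^2}\Big\}\cdot\min\Big\{S+1,\frac{\log K}{\log(\tau/J)}\Big\}.$$

*Here $c>0$ is absolute, and $K_0$ is bounded by a polynomial in $\tau/J$, $\tau/p_0$ and $1/(\eta\beta\tau)$.*

By (4), the delays $0$ and $1$ qualify for every $\tau\ge2$ and every $\alpha$. Thus no fixed weight keeps the loss of the last model bounded uniformly in $K$. At the values $\tau=10$ and $\alpha=0.2$ used in [1], the delays $9$ and $8$ also qualify.

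For the upper bound, define

$$\Gamma=\frac{4\eta\tau^2\delta^2}{\alpha^2p_0}\min\{1,3\eta\beta\tau\},\qquad \kappa=1+\eta\beta\tau .$$

**Theorem 2.** *Under Assumptions 1 and 2,*

$$f_K-\min_{k\le K}f_k\le\Gamma\,\min\big\{2+\log_2K,\ (S+1)(19+2\log_2\kappa)\big\}.\tag{5}$$

*If $F$ has a minimizer within distance $B$ of $\bar w_0$, then also*

$$\min_{k\le K}f_k-\min F\le\frac{B^2+2\eta\alpha\bar\Delta\,(f_0-\min F)}{2\eta p_0K}+\frac\Gamma2.\tag{6}$$

The best model therefore has an error floor independent of $K$ under any delays. The last model has one under constant delay.

**Corollary 1.** *Let $\tau\ge2$, $\bar\Delta=\lfloor\tau/2\rfloor$ and $K\ge K_0$. Up to factors depending only on $\alpha$, the worst-case value of $f_K-\min_{k\le K}f_k$ is*

$$\begin{aligned}&\beta\eta^2\tau^2\delta^2\min\{S+1,\log K\}&&\text{if }\eta\beta\tau\le1,\\ &\eta\tau\delta^2\min\{1,\eta\beta\tau\}\log K&&\text{if }S\text{ is unrestricted.}\end{aligned}$$

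Indeed, $p_0\ge\tau/2$, and (4) gives $J\ge\alpha\tau/9$ for the delays $0$ and $\bar\Delta$. The two theorems then match.

Two consequences follow. First, since $\min\{1,3\eta\beta\tau\}\log(2\kappa)=O(\eta\beta\tau)$, `FedAvg` satisfies

$$f_K-\min F\le\frac{B^2}{2\eta\tau K}+O(\beta\eta^2\tau^2\delta^2).$$

This is the noiseless bound of [8], now for the last iterate and with no logarithm.

Second, adding delay can help. If devices hold each average until it is exactly $\bar\Delta$ steps old, then $S=0$ and $\Gamma$ is unchanged. The growth in Theorem 1 disappears.

### B. Proof of Theorem 2

The proof uses two lemmas and a proposition. Full proofs are in the Appendix. Put

$$r=2\eta\tau\delta/\alpha,\qquad \varepsilon=r^2\min\{1,3\eta\beta\tau\}=\eta p_0\Gamma .$$

**Lemma 1.** *Every uploaded state has $\|P^\perp W_k\|\le r/2$. Every intermediate state $Y$ has $\|P^\perp Y\|\le r$.*

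This is a version of [1, Lemma 3] with $\delta$ in place of the Lipschitz constant.

**Lemma 2.** *For every $k$ and every $w\in\mathbb R^d$,*

$$\|\bar w_{k+1}-w\|^2\le\|\bar w_k-w\|^2-2\eta\tau\big(f_{k+1}-F(w)\big)+2\eta\alpha\Delta_k\big(f_k-F(w)\big)+\varepsilon.\tag{7}$$

*Moreover, $f_{k+1}\le f_k+\eta\tau\beta^2r^2/2$.*

Taking $w$ to be an earlier iterate, as in [10], shows that the loss can rise by about $\Gamma$ on each dyadic time scale before round $K$. This gives the logarithm in (5). A rise on a short scale requires fast motion, which constant delay rules out.

**Proposition 1.** *Let $W_0,\dots,W_n$ be an orbit of a single map $\mathcal T_\Delta$, from any initial state, with diameter at most $D$. Then the step lengths are nonincreasing, and*

$$\|W_n-W_{n-1}\|\le 40\kappa D/n .$$

Estimates of this form are known for gradient flows [16] and for products of linear projections [17]. They do not apply directly, because $A$ is nonlinear and need not be a gradient field [18]. We instead sum convexity inequalities around a closed cycle, as in Rockafellar's cyclic monotonicity [19], and bound the resulting error by the decrease in step length.

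After its best round, an orbit travels only $O(\sqrt{n\varepsilon})$ in $n$ rounds. Proposition 1 then leaves only $O(1+\log\kappa)$ time scales on which the loss can rise.

## IV. A Worst-Case Example

We now construct the instance for Theorem 1. As in [11], the loss accumulates over many time scales. Here the losses are smooth, and the accumulation is driven by the delay.

**Parameters.** By (4), $\tau/J\ge2/\alpha$. Set

$$\theta=10^{-4},\qquad h=\frac{3\tau}J\ge6,\qquad \Lambda=\frac{160h}{\theta^2},\qquad k_0=\Big\lceil\frac{4\tau}{\theta\alpha^2J}\Big\rceil,$$

$$\mu=\frac\theta{200}\,\eta\delta^2J^2\min\Big\{\eta\beta,\frac{\alpha J}{\tau^2}\Big\}.$$

Define $\nu>0$ and $R$ by

$$\mu\nu^2(\eta\tau k_0+1/\beta)=\theta,\qquad R=8h/\nu.\tag{8}$$

Fix an odd integer $M\ge1$, and let $R_j=R\Lambda^{M-j}$ and $s_j=(-1)^{j+1}$.

**Losses.** A model is a pair $(x,y)\in\mathbb R^M\times\mathbb R$. Write

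$$z_j=\frac{x_j}{R_j},\qquad u_j=-\frac12+\sum_{i\le j}s_iz_i,\qquad \hat y=\frac1J\Big(\frac{4y}{\eta\delta}-m(\Delta_+)-m(\Delta_-)\Big),$$

with $z_{M+1}=0$. Let

$$Q(x)=\sum_{i=1}^M\Big[\tfrac12|z_i|+\big(|z_{i+1}|-2z_i\big)_++2h\big(|z_i|-2\big)_+\Big],$$

and let $\tilde Q(x)=\min_{x'}\{Q(x')+\frac\beta{4\mu}\|x-x'\|^2\}$ be its Moreau envelope. Let $\psi$ be the Huber function, equal to $a^2/2$ for $|a|\le h$ and to $h|a|-h^2/2$ otherwise. With $U(x,y)=\tilde Q(x)+\psi(u_M-\hat y)$, the losses are

$$F_1(x,y)=\mu U(x,y)-\frac\delta2\,y,\qquad F_2(x,y)=F_1(x,-y).$$

**Delays.** The run has $M$ phases. Phase $j$ uses $\Delta_+$ if $j$ is odd and $\Delta_-$ if $j$ is even. Put $\lambda_j=\eta\mu\,p(\Delta)$ for that delay $\Delta$. Phase $j\ge2$ lasts $K_j=\lceil10^5R_j^2/\lambda_j\rceil$ rounds, and phase 1 lasts at least $K_1$ rounds.

**Lemma 3.** *The losses $F_1,F_2$ are convex, $\beta$-smooth and $\delta$-Lipschitz, and $F$ has a minimizer with $y=0$. Started there, the two devices always hold models $(x,y)$ and $(x,-y)$ with $|z_i|\le3$ for all $i$.*

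The coordinate $y$ acts as a clock: local steps advance it and synchronization shrinks it. Its mean reveals the current delay.

**Lemma 4.** *In every round of phase $j$ after the first $k_0$, the values $\hat y_t$ at which device 1 evaluates gradients satisfy*

$$\Big|\frac{\sum_t\omega_t\hat y_t}{\sum_t\omega_t}-s_j\Big|\le\theta,\qquad |\hat y_t-s_j/2|\le h-1 .$$

*Also, $m(\Delta_\pm)\ge0$.*

In phase $j$, the term $\psi$ therefore pulls $u_M$ toward $s_j$. The cheapest response would be to lower $z_{j-1}$, but that coordinate is too slow to move in the time available. The algorithm raises $z_j$ instead, which adds about $1/2$ to $Q$. The second term of $Q$ penalizes the use of faster coordinates out of turn.

**Proposition 2.** *At the end of phase $j$, $z_j\ge0.79$ and $|u_j-s_j/2|\le0.11$. At the end of the run, $z_j\ge0.78$ for every $j$.*

The final gap is thus $\Omega(\mu M)$. The phase lengths are geometric, so $M$ can be of order $\log K$.

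## V. Conclusion

The worst-case price of keeping the last model of `FedDelAvg` grows linearly with the number of changes of the delay and saturates at order $\log K$. Buffering messages to a constant delay removes the dependence on the horizon.

Our bounds do not match in $\alpha$, or in the size of small fluctuations. We have not determined whether the factor $\log\kappa$ in (5) is needed, and the upper bound does not cover the range $1/\beta<\eta<2/\beta$ allowed in [1]. The example uses a worst-case delay sequence and unoptimized constants. Independent random delays remain open.

## Appendix

We use three standard facts about a gradient step on a convex $\beta$-smooth function with $\eta\le1/\beta$ [20]. The step does not increase the function, and

$$\|GX-Z\|^2\le\|X-Z\|^2-2\eta\big(\mathcal F(GX)-\mathcal F(Z)\big),\tag{9}$$

$$\|GX-GZ\|^2\le\|X-Z\|^2-\frac\eta\beta\|\nabla\mathcal F(X)-\nabla\mathcal F(Z)\|^2.\tag{10}$$

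### A. Proof of Lemma 1

We have $\|P^\perp W\|^2=\frac12\sum_{i,j}\rho_i\rho_j\|w_i-w_j\|^2$. Applying the nonexpansive map $I-\eta\nabla F$ to every $w_i$ does not increase this quantity. By Assumption 2, the resulting state is within $\eta\delta$ of $GW$.

So a local step adds at most $\eta\delta$ to $\|P^\perp W\|$, while synchronization multiplies it by $1-\alpha$. Hence $\sigma_k:=\|P^\perp W_k\|$ satisfies $\sigma_0=0$ and $\sigma_{k+1}\le(1-\alpha)\sigma_k+\eta\tau\delta$, which gives $\sigma_k\le r/2$. Within a round, at most $\eta\tau\delta\le r/2$ is added. ∎

### B. Proof of Lemma 2

Subtract a common constant from the losses so that $F(w)=0$. Put $Z=(w,\dots,w)$, $\Delta=\Delta_k$ and $X=G^\Delta W_k$.

*Error at most $r^2$.* Apply (9) and monotonicity to both runs of local steps, and use convexity of the squared norm at synchronization. This gives

$$\begin{aligned}\|W_{k+1}-Z\|^2\le{}&\alpha\|PW_k-Z\|^2+(1-\alpha)\|W_k-Z\|^2\\&-2\eta\Delta(1-\alpha)\mathcal F(X)-2\eta(\tau-\Delta)\mathcal F(W_{k+1}).\end{aligned}$$

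Monotonicity and convexity give $\mathcal F(W_{k+1})\le\alpha f_k+(1-\alpha)\mathcal F(X)$. So the second line is at most $-2\eta\tau\mathcal F(W_{k+1})+2\eta\alpha\Delta f_k$.

For any state $W$,

$$\mathcal F(W)\ge F(\bar w)+\sum_i\rho_i\langle\nabla F_i(\bar w)-\nabla F(\bar w),w_i-\bar w\rangle\ge F(\bar w)-\delta\|P^\perp W\|.$$

Since $\|W_k-Z\|^2=\|\bar w_k-w\|^2+\sigma_k^2$, inequality (7) holds with error

$$(1-\alpha)\sigma_k^2-\sigma_{k+1}^2+2\eta\tau\delta\sigma_{k+1}\le\sigma_k^2+(\eta\tau\delta)^2\le r^2.$$

*Increase per round.* A local step from an intermediate state $(y_1,\dots,y_N)$ moves the mean from $\bar y$ to $\bar y^+=\bar y-\eta g$, where $g=\sum_i\rho_i\nabla F_i(y_i)$. By Lemma 1, $\|g-\nabla F(\bar y)\|\le\beta r$. Smoothness then gives

$$F(\bar y^+)\le F(\bar y)-\eta\langle\nabla F(\bar y),g\rangle+\tfrac\eta2\|g\|^2\le F(\bar y)+\tfrac12\eta\beta^2r^2.\tag{11}$$

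Summing over the round, with convexity at synchronization, proves the last claim of the lemma.

*Error at most $3\eta\beta\tau r^2$.* We may assume $3\eta\beta\tau<1$. The affine function $\ell(v)=\sum_i\rho_i[F_i(y_i)+\langle\nabla F_i(y_i),v-y_i\rangle]$ has gradient $g$ and satisfies

$$\ell(v)\le F(v)\le\ell(v)+\tfrac\beta2\big(\|v-\bar y\|^2+r^2\big).$$

Therefore

$$\begin{aligned}\|\bar y^+-w\|^2&=\|\bar y-w\|^2-\|\bar y^+-\bar y\|^2-2\eta\big(\ell(\bar y^+)-\ell(w)\big)\\&\le\|\bar y-w\|^2-2\eta F(\bar y^+)+\eta\beta r^2.\end{aligned}$$

By (11), the loss of the mean rises by at most $\beta r^2/2$ during a run of at most $\tau$ local steps. Writing $\bar x$ for the mean of $X$ and summing as in the first part, we obtain

$$\|\bar w_{k+1}-w\|^2\le\|\bar w_k-w\|^2-2\eta\Delta(1-\alpha)F(\bar x)-2\eta(\tau-\Delta)f_{k+1}+2\eta\tau\beta r^2.$$

Finally, $f_{k+1}\le\alpha f_k+(1-\alpha)F(\bar x)+\beta r^2/2$. Substituting this gives (7). ∎

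### C. Proof of Proposition 1

Using the gradients in (2), attach to each state the vector

$$\gamma(W)=\Big(\sqrt\alpha\,P^\perp W,\ \sqrt{\omega_0\eta/\beta}\,g_0,\ \dots,\ \sqrt{\omega_{\tau-1}\eta/\beta}\,g_{\tau-1}\Big).$$

Call its blocks $\gamma^*,\gamma^0,\dots,\gamma^{\tau-1}$. Inequality (10), with convexity of the squared norm at synchronization, gives

$$\|\mathcal T_\Delta W-\mathcal T_\Delta W'\|^2\le\|W-W'\|^2-\|\gamma(W)-\gamma(W')\|^2.\tag{12}$$

By (3) and the Cauchy–Schwarz inequality,

$$\|A(W)-A(W')\|^2\le\kappa\|\gamma(W)-\gamma(W')\|^2.\tag{13}$$

*An approximate potential.* Let $\Psi(W)=\frac\alpha2\|P^\perp W\|^2+\eta\sum_t\omega_t\mathcal F(Y_t)$. If $Y_t'$ are the evaluation points for $W'$, convexity gives

$$\Psi(W')-\Psi(W)\ge\alpha\langle P^\perp W,W'-W\rangle+\eta\sum_t\omega_t\langle g_t,Y_t'-Y_t\rangle .$$

Substituting (2) turns this into

$$\Psi(W')-\Psi(W)\ge\langle A(W),W'-W\rangle-\mathcal B\big(\gamma(W),\gamma(W')-\gamma(W)\big),\tag{14}$$

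where $\mathcal B$ is the fixed bilinear form

$$\mathcal B(\gamma,\tilde\gamma)=\eta\beta\sum_{l<t<\Delta}\langle\gamma^t,\tilde\gamma^l\rangle+\sum_{t\ge\Delta}\Big\langle\gamma^t,\ \sqrt{\alpha\eta\beta}\,\tilde\gamma^*+\eta\beta\sum_{l<t}\sqrt{\omega_l}\,\tilde\gamma^l\Big\rangle .$$

The squares of its coefficients sum to at most $\eta\beta\tau+(\eta\beta\tau)^2\le\kappa^2$. Hence $|\mathcal B(\gamma,\tilde\gamma)|\le\kappa\|\gamma\|\|\tilde\gamma\|$.

*Summing around a cycle.* Write $A_k=W_k-W_{k+1}$, $v_k=\|A_k\|$ and $\gamma_k=\gamma(W_k)$. By (12),

$$\|\gamma_{k+1}-\gamma_k\|^2\le v_k^2-v_{k+1}^2.\tag{15}$$

In particular, $v_k$ is nonincreasing.

Take $0\le a<b\le n-1$. Add (14) over the pairs $(W,W')=(W_{k+1},W_k)$ for $a\le k<b$ and the pair $(W_a,W_b)$. The values of $\Psi$ cancel, leaving

$$\sum_{k=a}^{b-1}\langle A_{k+1},A_k\rangle\le\langle A_a,W_a-W_b\rangle-\sum_{k=a}^{b-1}\mathcal B(\gamma_{k+1}-\gamma_a,\gamma_{k+1}-\gamma_k).$$

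By (15), the last sum is at most

$$\kappa\Big(\sum_{k=a}^{b-1}\|\gamma_{k+1}-\gamma_k\|\Big)^2\le\kappa(b-a)(v_a^2-v_b^2)$$

in absolute value. By polarization, (13) and (15), each term on the left is at least $v_b^2-\frac\kappa2(v_k^2-v_{k+1}^2)$. Dividing by $b-a$ gives

$$v_b^2\le\frac{v_aD}{b-a}+2\kappa(v_a^2-v_b^2).\tag{16}$$

*Iterating.* We may assume $v_{n-1}>0$. Choose $b-a=\lceil2D/v_a\rceil$, which is at most $3D/v_a$ because $v_a\le D$. Then (16) gives $v_b^2\le(1-\frac1{6\kappa})v_a^2$, so

$$\frac1{v_b}-\frac1{v_a}\ge\frac1{12\kappa v_a}\ge\frac{b-a}{36\kappa D}.$$

Start at index $0$ and make such jumps for as long as they stay at or below $n-1$. If $a$ is the last index reached, then $a\le36\kappa D/v_a$ and $n\le a+3D/v_a$. Thus $v_{n-1}\le v_a\le40\kappa D/n$. ∎

### D. Proof of Theorem 2

Summing (7) with $w$ a minimizer gives (6).

For (5), suppose $f_k\ge f_l$ for all $k\in[l,l']$. Summing (7) with $w=\bar w_l$ gives

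$$\|\bar w_{l'}-\bar w_l\|^2+2\eta p_0\sum_{k=l+1}^{l'}(f_k-f_l)\le(l'-l)\varepsilon.\tag{17}$$

Fix an interval $[a,b]$ on which $f_a$ is the smallest loss. Put $n=b-a$ and $q=\lfloor(f_b-f_a)/\Gamma\rfloor$. If $q=0$, then $f_b-f_a<\Gamma$, which suffices for both bounds. So assume $q\ge1$.

*Arbitrary delays.* For $1\le j\le q$, let $t_j$ be the last index in $[a,b]$ with $f_{t_j}\le f_b-j\Gamma$, and let $n_j=b-t_j\ge1$. For $j<q$, every loss in $(t_{j+1},b]$ exceeds $f_{t_{j+1}}$, and the last $n_j$ of them exceed it by at least $\Gamma$. So (17) gives $2\varepsilon n_j\le\varepsilon n_{j+1}$. Hence $2^{q-1}n_1\le n$, and

$$f_b-f_a\le\Gamma\big(2+\log_2(n/n_1)\big).\tag{18}$$

Taking $b=K$ and $a$ to be the best round proves the first bound in (5).

*Constant delay.* Suppose that $\Delta_a=\dots=\Delta_{b-1}$. We claim that $n/n_1\le2^{17}\kappa^2$.

First, $n\varepsilon\ge r^2$. This is clear if $\varepsilon=r^2$. Otherwise, Lemma 2 gives

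$$3\beta r^2\le\Gamma\le f_b-f_a\le n\eta\tau\beta^2r^2/2,$$

so $n\eta\beta\tau\ge6$ and again $n\varepsilon\ge r^2$. By (17) and Lemma 1, the orbit $W_a,\dots,W_b$ therefore has diameter at most $2\sqrt{n\varepsilon}+r\le3\sqrt{n\varepsilon}$.

We may assume $n_1\le n/2$. By Proposition 1, every step from index $t_1$ onward then has length at most $v=240\kappa\sqrt{\varepsilon/n}$.

Choose $k\in(t_1,b]$ with $f_k$ largest. Then $f_{k-1}\le f_k$ and $f_k-f_{t_1}\ge\Gamma$. Applying (7) to round $k-1$ with $w=\bar w_{t_1}$ gives

$$2\varepsilon=2\eta p_0\Gamma\le\|\bar w_{k-1}-w\|^2-\|\bar w_k-w\|^2+\varepsilon\le2n_1v^2+\varepsilon.$$

Thus $n/n_1\le2\cdot240^2\kappa^2\le2^{17}\kappa^2$, as claimed.

By (18), on any interval of constant delay, the final loss exceeds the smallest loss by at most $\Gamma(19+2\log_2\kappa)$. The rounds from the best one to $K$ split into at most $S+1$ such intervals. Adding their bounds completes (5). ∎

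### E. Proof of Lemma 3

The function $Q$ is convex and is $3h$-Lipschitz in each $z_i$. Since $\sum_i1/R_i\le2/R$, it is $\nu$-Lipschitz in $x$. Its Moreau envelope has the following standard properties [20]:

- $\tilde Q$ is convex and $\beta/(2\mu)$-smooth;
- $Q-\mu\nu^2/\beta\le\tilde Q\le Q$;
- $\nabla\tilde Q(x)$ is a subgradient of $Q$ at a point within $2\mu\nu/\beta$ of $x$.

Combining these with (8) and $|\psi'|\le h$ gives

$$Q-\theta\le\tilde Q\le Q,\qquad |\partial_{x_i}U|\le4h/R_i,\qquad\|\nabla_xU\|\le\nu.\tag{19}$$

The term $\mu\psi(u_M-\hat y)$ is convex, with smoothness constant at most

$$\mu\nu^2+\frac{16\mu}{(J\eta\delta)^2}\le2\theta\beta.$$

So $F_1$ is convex and $\beta$-smooth.

From $\mu\le\theta\eta\tau\delta^2$ and (8) we get $\mu\nu\le\theta\delta$. Also $\mu|\partial_yU|\le4\mu h/(J\eta\delta)\le\theta\delta$. So $F_1$ is $\delta$-Lipschitz. The same properties hold for $F_2$, and Assumption 2 follows from $\|\nabla F_i-\nabla F\|=\frac12\|\nabla F_1-\nabla F_2\|$.

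The loss $F$ is convex and even in $y$, and $F(x,0)=\mu U(x,0)$ is coercive. Hence $F$ has a minimizer with $y=0$. The mirror symmetry between the devices is preserved by (1).

If $|z_i|\ge2.5$, the point at which $\nabla\tilde Q(x)$ is a subgradient has an $i$th normalized coordinate of the same sign and of magnitude above $2$, because $2\mu\nu/\beta\le\theta R$. Hence

$$\operatorname{sign}(z_i)\,R_i\,\partial_{x_i}U\ge2h-3.5-h>0.$$

It follows that $|z_i|<2.5$ at the minimizer. A local step changes $z_i$ by at most $\eta\mu\nu/R\le\theta$, and moves it toward zero whenever $|z_i|\ge2.5$. Synchronization takes convex combinations. So $|z_i|\le3$ throughout. ∎

### F. Proof of Lemma 4

Measure $y$ in units of $\eta\delta/2$, and first ignore the effect of $\mu U$ on it. A local step then adds $1$. Synchronization multiplies by $1-\alpha$, because the global model has $y=0$.

With $p=p(\Delta)$, the value at upload times follows $y\mapsto(1-\alpha)y+p$. It stays in $[0,\tau/\alpha]$, and under constant delay it approaches $p/\alpha$.

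From this fixed point, gradients are evaluated at $p/\alpha+t$ for $t<\Delta$ and at $p/\alpha-(\tau-t)$ for $t\ge\Delta$. These values are nonnegative and lie in an interval of length less than $\tau$. Their $\omega$-weighted mean is

$$\frac p\alpha+\frac{(1-\alpha)\Delta(\Delta-1)-(\tau-\Delta)(\tau-\Delta+1)}{2p}=m(\Delta).$$

Thus $m(\Delta)\ge0$. In phase $j$, the corresponding values of $\hat y$ have mean $s_j$ and lie within $2\tau/J$ of $s_j$.

Two errors separate the actual values from these. After $k_0$ rounds of the phase, the transient contributes at most

$$(1-\alpha)^{k_0}\frac{2\tau}{\alpha J}\le\frac{2\tau}{\alpha^2Jk_0}\le\frac\theta2.$$

The term $\mu U$ changes $\hat y$ in each step by at most $16\mu h/(J^2\eta\delta^2)\le\theta\alpha/(4\tau)$. By the recursion in Lemma 1, these changes accumulate to at most $2\tau/\alpha$ times that amount, which is $\theta/2$.

Each $\hat y_t$ is therefore within $\theta$ of its steady value. This proves the first inequality. The second follows from $\frac12+2\tau/J+\theta\le h-1$. ∎

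### G. Proof of Proposition 2

Let $(x^t,y^t)$ be the evaluation points of device 1 in a round of phase $j$ that starts at $x$. Put $\pi_t=\omega_t/\sum_l\omega_l$. Both devices share $x$, so (2) and (3) give

$$x^+=x-\lambda_j\sum_t\pi_t\nabla_xU(x^t,y^t),\qquad\|x^t-x\|\le\eta\tau\mu\nu.\tag{20}$$

By (8), $\|x^+-x\|\le\theta R$ and $R_j^2/\lambda_j\ge k_0$. In particular, $K_j\ge2k_0$ and $K_j\lambda_j\le2\cdot10^5R_j^2$.

*Slow coordinates.* By (19), the coordinates $x_i$ with $i<j$ move during phase $j$ by a total of at most

$$K_j\lambda_j\sum_{i<j}\frac{4h}{R_i}\le\frac{16\cdot10^5h}\Lambda R_j=\theta R_j.\tag{21}$$

So after phase $i$, the coordinate $z_i$ changes by at most $\theta\sum_{j>i}R_j/R_i\le\theta$. The second claim of the proposition thus follows from the first, which we prove by induction on $j$.

*The target.* Define $x^*$, with normalized coordinates $z^*$, as follows. For $i<j$, let $z_i^*$ be the value of $z_i$ at the start of phase $j$. For $i>j$, let $z_i^*=0$. Choose $z_j^*$ so that $u_j(x^*)=s_j/2$.

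For $j=1$ this gives $z_1^*=1$. For $j>1$, the induction hypothesis gives

$$0.89\le z_j^*\le1.11\le2z_{j-1}^*.$$

For a global model $x$ during the phase, set

$$\xi=\frac{\|x-x^*\|}{R_j},\qquad e=u_M-\frac{s_j}2,\qquad\zeta=\sum_{i>j}|z_i|.$$

By (21), $|z_j-z_j^*|\le|e|+\zeta+\theta$. Together with Lemma 3, this yields

$$\xi\le|e|+2\zeta+2\theta,\qquad\xi\le5.\tag{22}$$

*The target is nearly optimal.* Let $H=Q-s_ju_M/2$. Up to an additive constant,

$$H(x)=\sum_i\Big[(-s_is_jz_i)_++\big(|z_{i+1}|-2z_i\big)_++2h\big(|z_i|-2\big)_+\Big].$$

All these terms are nonnegative, and those involving a coordinate of index at least $j$ vanish at $x^*$. For $i=j+1,j+3,\dots$, the first two terms satisfy

$$(z_i)_++\big(|z_{i+1}|-2z_i\big)_+\ge\tfrac13\big(|z_i|+|z_{i+1}|\big).$$

This is immediate for $z_i<0$, and for $z_i\ge0$ it follows from $a_+\ge a/3$. By (21), the terms involving only indices below $j$ differ between $x$ and $x^*$ by at most $3h\theta/\Lambda\le\theta$ in total. Hence

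$$H(x)-H(x^*)\ge\zeta/3-\theta.\tag{23}$$

Put $\chi(e)=\frac12\min\{e^2,|e|\}$. For $|a|\le h-1$, the Huber function satisfies $\psi(a+e)\ge\psi(a)+ae+\chi(e)$. After the first $k_0$ rounds, Lemma 4 lets us apply this with $a=s_j/2-\hat y_t$, whose weighted mean is within $\theta$ of $-s_j/2$. With (19) and (23), we obtain

$$\sum_t\pi_t\big[U(x,y^t)-U(x^*,y^t)\big]\ge\zeta/3+\chi(e)-\theta|e|-2\theta.$$

*Motion toward the target.* Convexity, (8), (19) and (20) give

$$\langle\nabla_xU(x^t,y^t),x-x^*\rangle\ge U(x,y^t)-U(x^*,y^t)-2\theta$$

and $\|x^+-x\|^2\le\lambda_j\theta$. Therefore

$$\|x^+-x^*\|^2\le\|x-x^*\|^2-2\lambda_j\big[\zeta/3+\chi(e)-\theta|e|-5\theta\big].$$

If $\xi\ge0.09$, then (22) forces $|e|\ge0.06$ or $\zeta\ge0.01$. In both cases the bracket is at least $10^{-3}$, so $\xi^2$ falls by at least $2\cdot10^{-3}\lambda_j/R_j^2$.

Over $K_j/2$ rounds this would total at least $100$, whereas $\xi^2\le25$. So $\xi<0.09$ in some round after the first $k_0$. One round changes $\xi$ by at most $\theta$, and thus $\xi\le0.1$ for the rest of the phase.

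At the end of the phase, $z_j\ge z_j^*-0.1\ge0.79$ and $|u_j-s_j/2|\le0.1+\theta\le0.11$. ∎

### H. Proof of Theorem 1

The lengths $K_j$ sum to at most $C_0\Lambda^{2M}$, where

$$C_0=\frac{4\cdot10^5R^2}{\eta\mu p_0}=\frac{256\cdot10^5h^2}\theta\cdot\frac\tau{p_0}\Big(k_0+\frac1{\eta\beta\tau}\Big).$$

Set $K_0=\max\{C_0^2,\Lambda^4\}$. This has the stated polynomial bound, since $1/\alpha\le\tau/J$.

For $K\ge K_0$, let $M$ be the largest odd integer not exceeding

$$\min\Big\{S+1,\frac{\log K}{4\log\Lambda}\Big\}.$$

Then $M$ is at least one third of this minimum, and $\sum_jK_j\le C_0\sqrt K\le K$. Lengthen phase 1 so that the run has exactly $K$ rounds. The delay changes $M-1\le S$ times.

The last global model is some $(x,0)$. At $y=0$ we have $\hat y\le-1$, because $m(\Delta_-)\ge0$. Since $M$ is odd, Proposition 2 gives $u_M\ge0.39$, so $\psi(u_M-\hat y)\ge\psi(-\frac12-\hat y)$. It also gives $Q(x)\ge0.39M$. Hence

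$$f_K-\min F\ge F(x,0)-F(0,0)\ge\mu(0.39M-\theta)\ge\mu M/3.$$

Finally, $\log\Lambda=O(\log(\tau/J))$ because $\tau/J\ge2$. Substituting the values of $\mu$ and $M$ proves the theorem. ∎
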